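# A Berry–Esseen theorem for the matrix normal distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the standardized sum of $n$ independent centered $\nu\times d$ random matrices with common covariance $\Psi\otimes\Sigma$, whose whitened spectral norms are subexponential at scale $L$. We prove that, uniformly over all balls for the whitened spectral norm, with arbitrary centers, the error of the matrix normal approximation is at most $CL\min(\nu,d)^{1/6}n^{-1/2}(\log n)^C$. The entries of a summand may be arbitrarily dependent, and martingale differences with constant conditional covariance are allowed. For symmetric summands with the covariance of a symmetric matrix normal law, the same bound holds for the distribution function in the Loewner order. The resulting sample size, $L^2\min(\nu,d)^{1/3}$, is optimal up to logarithms. For square matrices with $L\asymp\sqrt d$ it is $d^{4/3}$, which is less than the number of entries. The proof rests on regularity estimates for Gaussian smoothings of indicator functions, written in resolvent coordinates.

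## 1. Introduction

The Berry–Esseen theorem bounds the error of the normal approximation to a distribution function by a multiple of $n^{-1/2}$. For standardized random vectors in $\mathbb R^p$, the multiple depends on the class of sets. Over convex sets, Götze [14] obtained a bound by Stein's method, and Bentkus [5] proved the bound $Cp^{1/4}\mathsf E|X|^3/\sqrt n$. Over hyperrectangles, the dependence on $p$ can be polylogarithmic [9]. Ellipsoids are treated by Zhilova [22].

For random matrices, two other classes are natural. Spectral-norm balls are the acceptance regions of largest-root tests, and the sets $\{X:X\preceq A\}$ define the distribution function of a symmetric random matrix. Gaunt, Ouimet and Richards [13] developed Stein's method for the matrix normal law, and Gaunt and Ouimet [12] treated its symmetric counterpart. The matrix central limit theorem of [13] concerns smooth test functions. Its authors point out that it can also be obtained by vectorization, and they ask for optimal-order bounds for rougher test functions, namely Lipschitz ones. We consider indicators of the two classes above.

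Vectorization is costly for these sets. When $\nu=d$, the bound of Bentkus requires $n\gg d^7$, and the fourth-moment bound of Fang and Koike [11] requires about $d^5$ observations. The universality theorems of Brailovskaya and van Handel [7] and Tropp [20] use the matrix structure and allow any covariance, but they compare the size of extreme eigenvalues and not their distribution functions. Edge universality theorems do compare distributions, for example for Wigner matrices [17], matrices with decaying correlations [1], and sample covariance matrices with concentrated quadratic forms [8]. They rely on such structure and on a regular spectral edge, whereas an arbitrary center may produce outliers or a degenerate edge.

This paper proves a Berry–Esseen theorem for both classes. It assumes only a constant Kronecker covariance and a tail bound on the spectral norm of the summands. Up to logarithms, the error is the size of one summand divided by the standard deviation of the Gaussian statistic, as in the scalar case. The worst case over all centers gives the factor $\min(\nu,d)^{1/6}$, which we show is necessary. No bound valid for all convex sets can give this result (Remark 1).

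Several ideas in the proof are borrowed. The replacement scheme with a self-bounding error follows Lindeberg and Bolthausen [6]. Following a resolvent along a moving spectral parameter is the barrier method of [4] and the method of characteristics of [2, 21], and products of two resolvents are followed in this way in [10]. We also use Gaussian integration by parts and Meyer's inequality [16]. The new ingredient is Theorem 2. It shows that the Gaussian probability is smooth in the Frobenius norm of a resolvent, at the scale of the edge fluctuations, for every center.

Section 2 fixes the notation, Section 3 states the results, and Section 4 gives two examples. The proofs are in Section 5. Appendix A contains two technical lemmas and the quoted inequalities.

## 2. Definitions and notation

We write $\mathcal S^d$ for the real symmetric $d\times d$ matrices, and $A\preceq B$ when $B-A$ is nonnegative definite. The spectral, Frobenius and Schatten norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_p$. The Kolmogorov distance between real random variables is $d_{\mathrm K}$. The letters $c$ and $C$ denote positive absolute constants that may change at each occurrence.

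Let $\Psi$ and $\Sigma$ be positive definite. We treat two cases together.

* **Case (R).** Matrices lie in $\mathbb R^{\nu\times d}$, and $\mathfrak Z\sim\mathcal N_{\nu\times d}(0,\Psi\otimes\Sigma)$. Set $X^\circ=\Psi^{-1/2}X\Sigma^{-1/2}$, $T(X)=\|X^\circ\|$, $N=\nu+d$ and $m=\min(\nu,d)$.
* **Case (S).** Matrices lie in $\mathcal S^d$. Set $X^\circ=\Sigma^{-1/2}X\Sigma^{-1/2}$, $T(X)=\lambda_{\max}(X^\circ)$ and $N=m=d$. The matrix $\mathfrak Z$ is symmetric matrix normal: the entries $\mathfrak Z^\circ_{ij}$, $i\le j$, are independent $\mathcal N(0,1+\delta_{ij})$.

A sequence $\mathfrak X_1,\dots,\mathfrak X_n$, adapted to a filtration $(\mathcal F_k)$, satisfies **Condition $(A_L)$** if, almost surely for every $k$,
$$
\mathsf E[\mathfrak X_k\mid\mathcal F_{k-1}]=0,\qquad
\mathsf{Cov}(\mathrm{vec}\,\mathfrak X_k\mid\mathcal F_{k-1})=\mathsf{Cov}(\mathrm{vec}\,\mathfrak Z),\qquad
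\mathsf E\big[e^{\|\mathfrak X_k^\circ\|/L}\mid\mathcal F_{k-1}\big]\le2 .
$$
Since $N/2\le\mathsf E\|\mathfrak X_k^\circ\|^2\le2L^2$, necessarily $L\ge\sqrt N/2$. Independent copies of $\mathfrak Z$ satisfy the condition with $L=C\sqrt N$. We put $\mathfrak S_n=n^{-1/2}\sum_{k=1}^n\mathfrak X_k$.

## 3. Main results

### 3.1. The Berry–Esseen bound

**Theorem 1.** *In either case, let $n\ge3$ and assume $(A_L)$. For a deterministic matrix $M$, let $\varsigma_M^2=\mathsf{Var}\,T(\mathfrak Z-M)$. Then*
$$
d_{\mathrm K}\big(T(\mathfrak S_n-M),\,T(\mathfrak Z-M)\big)\le C(\log n)^C\,\frac{L}{\sqrt n}\,\min\Big\{m^{1/6},\frac1{\varsigma_M}\Big\}.
$$
*In particular, in case (R),*
$$
\sup_{M,\,r}\Big|\mathsf P\{\|(\mathfrak S_n-M)^\circ\|\le r\}-\mathsf P\{\|(\mathfrak Z-M)^\circ\|\le r\}\Big|\le C(\log n)^C\,\frac{L\min(\nu,d)^{1/6}}{\sqrt n},
$$
*and in case (S),*
$$
\sup_{A\in\mathcal S^d}\big|\mathsf P(\mathfrak S_n\preceq A)-\mathsf P(\mathfrak Z\preceq A)\big|\le C(\log n)^C\,\frac{L\,d^{1/6}}{\sqrt n}.
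$$

The factor $Lm^{1/6}$ cannot be replaced by one of smaller order, apart from logarithms.

**Proposition 1 (Optimality).** *In either case, for all dimensions and every $L\ge C\sqrt N$, there is an iid sequence satisfying $(A_L)$ such that $d_{\mathrm K}(T(\mathfrak S_n),T(\mathfrak Z))\ge c$ whenever $n\le cL^2m^{1/3}$.*

**Remark 1.** Take $\nu=d$ and $L\asymp\sqrt d$. Theorem 1 then gives convergence once $n\gg d^{4/3}(\log d)^C$. The proof of Proposition 1, applied to the Frobenius norm, shows that a Frobenius ball can still separate $\mathfrak S_n$ from $\mathfrak Z$ for all $n\le cd^2$. In between, the matrix approximation holds although the vectorized approximation over convex sets fails.

**Remark 2.** The proof uses the exact form of the covariance, and we make no claim for other covariances. The power of $\log n$ has not been optimized.

### 3.2. Regularity estimates

From now on, except in Section 4, all matrices are whitened and $Z=\mathfrak Z^\circ$. In case (R), we identify $X$ with $\left(\begin{smallmatrix}0&X\\X^\top&0\end{smallmatrix}\right)$. In both cases the matrices then range over a subspace $\mathcal V\subseteq\mathcal S^N$, and $Z/\sqrt2$ is standard Gaussian on $(\mathcal V,\|\cdot\|_F)$. We define a space $\mathcal D$ and two maps on complex $N\times N$ matrices.

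* In case (S), $\mathcal D=\mathbb RI$, $\Phi(K)=\mathrm{tr}(K)I$ and $\Pi K=K$.
* In case (R), $\mathcal D$ consists of the matrices $r=\mathrm{diag}(r_1I_\nu,r_2I_d)$. With $J=\mathrm{diag}(I_\nu,-I_d)$, set $\Phi(K)=\mathrm{diag}(\mathrm{tr}(K_{22})I_\nu,\mathrm{tr}(K_{11})I_d)$ and $\Pi K=(K-JKJ)/2$.

Direct calculation gives
$$
\mathsf E[ZKZ]=\Phi(K)+\Pi K^\top,\quad \mathsf E|\mathrm{tr}(KZ)|^2\le2\|K\|_F^2,\quad \|\Phi(K)\|\le\|K\|_1,\quad \|K\|_F^2\le2\|\Phi(KK^*)\|. \tag{1}
$$

Fix $M\in\mathcal V$ and a number $\ell\ge\frac12\log n$, and put $\kappa=\ell^6$. Lemma 1 provides $G_0\succ0$ and $\tau,\eta>0$ with
$$
\Phi(G_0^2)=\frac{I}{1+\tau},\qquad \|G_0\|_3=\frac{\eta}{1+\tau},\qquad \kappa\eta^2=\tau(1+\tau), \tag{2}
$$
$$
\tau\le2\kappa,\qquad m^{-1/3}\le\eta^2\le3\tau\le3\kappa\eta^2. \tag{3}
$$
It also provides $D\in\mathcal D$, with $(3\kappa)^{-1}I\preceq D\preceq I$, such that the sublevel sets of $T(\cdot-M)$ are the sets $\{X\in\mathcal V:X\preceq A(x)\}$, where
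$$
A(x)=G_0^{-1}+\Phi(G_0)+xD,\qquad x\in\mathbb R .
$$
The number $\eta$ will turn out to be the scale of the fluctuations of $T(Z-M)$, up to logarithms. For $0\le k\le n$, set
$$
h=\frac1n,\quad t_k=1-kh,\quad \sigma_k=t_k+\tau,\quad a_k=\frac\eta{\sigma_k},\quad \rho_k=\min(\eta,\sqrt{t_k}),\quad R=\frac{L\ell^2}{\sqrt n},\quad x_*=\kappa^4\eta .
$$
After multiplying $L$ by a constant, we may assume that $L^2\ge N$ and that Gaussian summands satisfy $(A_L)$. Proposition 2 and Theorem 2 are stated under the standing assumptions
$$
\ell\ge\ell_0,\qquad N\ge\kappa^{12},\qquad R\le\eta\,\ell^{-C_0}, \tag{H}
$$
where $C_0$ and $\ell_0$ are large absolute constants. With $c_k=h\{a_k^2+R/(\eta\sigma_k)\}$, relations (2), (3) and (H) give
$$
hN\le R^2\le1,\qquad \sigma_ka_k^2=\eta a_k\le3,\qquad \sum_{k<n}\frac h{\sigma_k}\le C\ell,\qquad \sum_{k<n}c_k\le\frac2\kappa . \tag{4}
$$

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $e^{-c\ell^2}$. Increments $\xi_k=n^{-1/2}\mathfrak X_k^\circ$ that come from a sequence satisfying $(A_L)$ are called *admissible*. Replacing $\xi_k$ by $\xi_k\mathbf 1\{\|\xi_k\|\le R\}$ leaves the sequence unchanged w.o.p., and changes its first two conditional moments by $O(e^{-\ell^2/2})$. These moments are only ever multiplied by quantities of size at most $n^C$. We therefore take $\|\xi_k\|\le R$ in all expansions and suppress the resulting errors.

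Let $\mathcal R_E(G)=(I-GE)^{-1}G$. This equals $(G^{-1}-E)^{-1}$ when $G$ is invertible, and $\mathcal R_{E'}\circ\mathcal R_E=\mathcal R_{E+E'}$. The *resolvent chain* is
$$
G_{j+1}=\mathcal R_{\xi_{j+1}-h\Phi(G_j)}(G_j),\qquad \zeta_{j+1}=\zeta_j-t_{j+1}\Phi(G_{j+1}-G_j). \tag{5}
$$
It is designed so that $G_j^{-1}+t_j\Phi(G_j)+\zeta_j$ decreases by exactly $\xi_{j+1}$ at each step.

A real matrix $G\succ0$ is *$\varepsilon$-regular at time $k$* if
$$
\|\Phi(G^2)-\sigma_k^{-1}I\|\le\varepsilon a_k^2,\qquad |\mathrm{tr}(G^3)-a_k^3|\le\varepsilon a_k^3 .
$$
Thus $G_0$ is $0$-regular at time $0$. Perturbations of $G$ at time $k$ are measured by the norm
$$
|U|_G=a_k^{-1}\|U\|_F+a_k^{-2}\|\Phi(GU)\| .
$$

**Proposition 2 (Stability of the chain).** *Assume (H). Let $G$ be $\varepsilon$-regular at time $k$, with $\varepsilon\le1/10$, and let $U$ be complex symmetric with $|U|_G\le1/10$. Let $(G_j,\zeta_j)$ and $(G_j',\zeta_j')$ be the chains started at time $k$ from $(G,0)$ and $(G+U,0)$, driven by the same admissible increments. Then, w.o.p., both chains are well defined and, for all $k\le j\le n$:*

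*(a) $G_j$ is $(2\varepsilon+C/\ell)$-regular at time $j$, $\|G_j'-G_j\|_F\le3a_j$, and $\|\zeta_j\|+\|\zeta_j'\|\le C\eta/\ell^2$;*

*(b) $\tau\|G_j-G\|+\|\zeta_j\|\le C\ell^2(\sqrt{t_k}+R)$.*

Up to a change of time and scale, $X\mapsto\mathsf P(\sqrt tZ\preceq B-X)$ is the matrix Ornstein–Uhlenbeck semigroup applied to an indicator. The next theorem therefore plays the role that the regularity estimates of [13] play for smooth test functions.

**Theorem 2 (Regularity in resolvent coordinates).** *Assume (H). Let $k<n$, $t=t_k$, $\rho=\rho_k$, $x\in[-x_*,0]$ and $B\in A(x)+\mathcal V$. Suppose that*
$$
B=G^{-1}+t\Phi(G)+\zeta,
$$
*where $G$ is $\frac1{20}$-regular at time $k$, $\zeta\in\mathcal D$ and $\|\zeta\|\le2x_*$. For $\xi\in\mathcal V$ with $\|\xi\|\le R$ and $y\in\mathcal D$ with $\|y\|\le\eta$, put*
$$
Y(\xi,y)=B-\xi+t\Phi(\mathcal R_\xi(G)-G)+y-\sqrt t\,Z .
$$
*There is a smooth function $f$ with $|f(\xi,y)-\mathsf P\{Y(\xi,y)\succeq0\}|\le e^{-c\ell^2}$ such that, for $\theta,\vartheta\in[0,1]$ and $i+j\le3$,*
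$$
\big|\partial_\theta^j\partial_\vartheta^if(\theta\xi,\vartheta y)\big|\le\ell^C(\eta/\rho)^3\,b_j\,v^i. \tag{6}
$$
*Here $v=\|y\|/\eta$ and, with $G(\theta)=\mathcal R_{\theta\xi}(G)$ and $u_j=|\partial_\theta^jG(\theta)|_{G(\theta)}$,*
$$
b_0=1,\qquad b_1=u_1,\qquad b_2=u_1^2+u_2,\qquad b_3=u_1^3+u_1u_2+u_3 .
$$

## 4. Examples

### 4.1. Example 1: The largest-root test for a matrix mean

Suppose that iid observations have mean $\Theta$ and known covariance $\Psi\otimes\Sigma$, and that they satisfy $(A_L)$ once centered. The largest-root test rejects $\Theta=\Theta_0$ when $T(\sqrt n(\overline{\mathfrak X}-\Theta_0))$ is large. This statistic is $T(\mathfrak S_n-M)$ with $M=\sqrt n(\Theta_0-\Theta)$. Theorem 1 therefore compares the whole power function with its Gaussian counterpart, uniformly over critical values and over alternatives of any rank and strength.

For instance, let the whitened noise be $\sqrt d$ times a uniformly random $d\times d$ signed permutation matrix. Then $L=\sqrt d/\log2$, and the error is at most $C(\log n)^Cd^{2/3}/\sqrt n$.

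### 4.2. Example 2: Sample cross-covariance matrices

Let $\boldsymbol U\in\mathbb R^\nu$ and $\boldsymbol V\in\mathbb R^d$ be independent centered vectors with covariances $\Psi$ and $\Sigma$. Then $\boldsymbol U\boldsymbol V^\top$ has covariance $\Psi\otimes\Sigma$, whatever the dependence among the coordinates of each vector. Suppose that, for some $K>0$,
$$
\mathsf E\exp\{\boldsymbol U^\top\Psi^{-1}\boldsymbol U/(K\nu)\}\le2,\qquad \mathsf E\exp\{\boldsymbol V^\top\Sigma^{-1}\boldsymbol V/(Kd)\}\le2 .
$$
Then iid copies of $\boldsymbol U\boldsymbol V^\top$ satisfy $(A_L)$ with $L=K\sqrt{\nu d}$. For the largest singular value of the whitened sample cross-covariance matrix, the error of the matrix normal approximation is thus at most $CK(\log n)^Cm^{1/6}\sqrt{\nu d/n}$.

## 5. Proofs

### Proof of Proposition 1

Let $\mathfrak X_k=p^{-1/2}\epsilon_kZ_k$, where the $Z_k$ are copies of $Z$, the $\epsilon_k$ are Bernoulli$(p)$, and all are independent. Condition $(A_L)$ holds for $p=CN/L^2$, and the assumption on $L$ ensures $p\le1/2$. The sum $\mathfrak S_n$ has the law of $\sqrt{\beta/(np)}\,Z$, with $\beta\sim\mathrm{Bin}(n,p)$ independent of $Z$.

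If $np\le1/2$, then $T(\mathfrak S_n)$ has an atom of mass at least $1/2$. Since $T(Z)$ has none, the distance is at least $1/4$.

Suppose that $np>1/2$. Then $\beta$ has variance of order $np$ and bounded kurtosis. Hence, for an absolute constant $q>0$, we have $\sqrt{\beta/(np)}\le1-\epsilon$ with probability at least $q$, where $\epsilon=q/\sqrt{np}$.

The hypothesis on $n$ says that $np/(Nm^{1/3})$ is at most a small constant. In particular $N\ge2$, so $\mu=\mathsf ET(Z)\ge c\sqrt N$. By (F4) in the appendix and Chebyshev's inequality,
$$
\mathsf P\{|T(Z)-\mu|\ge\epsilon\mu/2\}\le\frac{Cnp}{Nm^{1/3}}\le\frac q4 .
$$
The event $\{T\le(1-\epsilon/2)\mu\}$ thus has probability at least $3q/4$ for $\mathfrak S_n$ and at most $q/4$ for $Z$. ∎

### Proof of Proposition 2

**Step 1: Stopping.** Let $H_1,H_2$ range over the three chains $G_j$, $G_j'$ and $\overline{G_j'}=(G_j')^*$. Define
$$
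\beta_j=a_j^{-2}\{\Phi(H_1H_2)-\sigma_j^{-1}I\},\qquad g_j=a_j^{-3}\,\mathrm{tr}(G_j^3).
$$
Initially, $\|\beta_k\|\le0.31$ for all nine pairs. Stop at the first time that some $\|\beta_j\|>1$ or $|g_j-1|>1/2$.

Before this time, expand $\Phi((G_j'-G_j)(G_j'-G_j)^*)$ into four terms. By (1), this gives $\|G_j'-G_j\|_F^2\le8a_j^2$. Each of the three chains therefore satisfies $\|H\|_3\le Ca_j$ and $\|H\|_F^2\le C/\sigma_j$, so Lemma 2 applies to its increment $\Delta$. We drop the index $j$ from $a$ and $\sigma$. All means and moments below are conditional on $\mathcal F_j$.

Call a sequence of increments *small* if its $j$th term has norm at most $C/\kappa$, and has mean and variance at most $Cc_j$. By (4) and Freedman's inequality (F1), all partial sums of a small sequence are $O(\ell/\sqrt\kappa)=O(\ell^{-2})$, w.o.p.

**Step 2: The shift.** Since $t_{j+1}/\eta\le1/a$, the increment of $\zeta/\eta$ is a bounded deterministic multiple of $\Phi(\Delta)/a$. By Lemma 2 and (1), the latter has norm at most $CR/\eta$, mean at most $Cc_j$, and second moment at most
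$$
Ca^{-2}\big(ha^4+hR^2/\sigma^3\big)\le Cc_j .
$$
These increments are small, and so are those of $\zeta'/\eta$.

**Step 3: The cubic trace.** The increment of $\mathrm{tr}(G_j^3)$, divided by $a^3$, is $a^{-3}\mathrm{tr}(3G_j^2\Delta+3G_j\Delta^2+\Delta^3)$. It is bounded by $CRa$. It differs from $3a^{-3}\mathrm{tr}(G_j^4\xi_{j+1})$ by at most $CRQ$, with $Q$ as in Lemma 2. Its second moment is therefore at most $C(ha^2+hR^2/\sigma^2)\le Cc_j$. Its mean is
$$
3ha^{-3}\mathrm{tr}\{G_j^3\Phi(G_j^2)\}+O(c_j)=3hg_j/\sigma+O(c_j).
$$
The leading term is cancelled by the factor $(a_j/a_{j+1})^3=(1-h/\sigma)^3$. Hence the increments of $g_j$ are small.

**Step 4: The quadratic traces.** The increment of $\Phi(H_1H_2)$, divided by $a^2$, is
$$
a^{-2}\Phi(\Delta_1H_2+H_1\Delta_2+\Delta_1\Delta_2).
$$
By Lemma 2 and (1), it is bounded by $CRa$ and has second moment at most $Ca^{-4}(ha^6+hR^2a^2/\sigma^3)\le Cc_j$. Its mean is
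$$
ha^{-2}\Phi\big(H_1\Phi(H_1H_2)H_2\big)+O(c_j)=\frac h{\eta^2}I+\frac h\sigma\beta_j+h\Phi(H_1\beta_jH_2)+O(c_j).
$$
Also $a^{-2}(\sigma_{j+1}^{-1}-\sigma_j^{-1})=h/\eta^2+O(c_j)$. After multiplication by $(1-h/\sigma)^2$, we obtain
$$
\beta_{j+1}=(1-h/\sigma)\beta_j+h\Phi(H_1\beta_jH_2)+e_j, \tag{7}
$$
where $(e_j)$ is small. By the Cauchy–Schwarz inequality,
$$
\|\Phi(H_1\beta H_2)\|\le\|\beta\|\,\|\Phi(H_1H_1^*)\|^{1/2}\|\Phi(H_2^*H_2)\|^{1/2}\le(\sigma^{-1}+a^2)\|\beta\| .
$$
The linear map in (7) thus has norm at most $1+ha^2$ and differs from the identity by $O(h/\sigma)$. For $\tilde\beta_j=\beta_j-\sum_{k\le i<j}e_i$ it follows that, w.o.p.,
$$
\|\tilde\beta_{j+1}\|\le(1+ha^2)\|\tilde\beta_j\|+Ch/(\sigma\ell^2).
$$
By (4), $\|\beta_j\|\le2\|\beta_k\|+C/\ell$ up to and including the stopping time. Together with Step 3, this shows that w.o.p. the chains are never stopped. Part (a) follows.

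**Step 5: Short times.** By Lemma 2 and (4), the increments of $\tau G_j$ and $\zeta_j$ have norm at most $CR$, second moment at most $Ch$, and mean at most $C\eta c_j\le Ch/\sqrt{\sigma_j}$. Since $\sum_{k\le j<n}h/\sqrt{\sigma_j}\le2\sqrt{t_k}$, part (b) follows from (F1). ∎

### Proof of Theorem 2

Write $W=\sqrt tZ$, $\zeta'=\zeta+\vartheta y$ and $Y=Y(\theta\xi,\vartheta y)$. Define $\Gamma(H)=\mathcal R_{W-t\Phi(H)}(H)$ and $\widehat G=\Gamma(G(\theta))$, so that
$$
Y=\widehat G^{-1}+\zeta' .
$$
Since $\|G(\theta)-G\|_{3/2}\le CRa_k^2$, the matrix $G(\theta)$ is $\frac1{10}$-regular at time $k$.

**Step 1: Derivatives of $\widehat G$.** Fix $\theta$ and a real symmetric $U$ with $|U|_{G(\theta)}\le1$. Write $W$ as a sum of $n-k$ Gaussian increments. For complex $z$ with $|z|\le1/10$, run the chains of Proposition 2 from $G(\theta)$ and from $H=G(\theta)+zU$. Denote their final states by $(G_n,\zeta_n)$ and $(H_n,\zeta^H_n)$.

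Summation by parts in (5) gives $\zeta_n^H=t\Phi(H)-h\sum_{k\le j<n}\Phi(H_j)$. Hence $\Gamma(H)=\mathcal R_{-\zeta_n^H}(H_n)$. By Proposition 2(a), w.o.p. this matrix is well defined and
$$
\|\Gamma(G(\theta)+zU)-G_n\|_F\le Ca_n\le C/\eta. \tag{8}
$$
For $z=0$ we also find that, w.o.p., $\widehat G\succ0$ and $\tau\|\widehat G\|_F^2\le C_1$, where $C_1$ is an absolute constant.

With $E=W-t\Phi(H)$, we have $(I-HE)^{-1}=I+\Gamma(H)E$. Thus, if $\|\Gamma(H)\|\le n$ at some $z$, then $\Gamma$ is holomorphic, with derivatives of order at most three bounded by $(n+\|W\|)^C$, on a disc of radius $(n+\|W\|)^{-C}$ around $z$. A union bound over a net of $n^C$ points now shows that, w.o.p., (8) holds for all $|z|\le1/10$ at once.

Cauchy's estimates give $\|D^j\Gamma(G(\theta))[U,\dots,U]\|_F\le C/\eta$ for $j\le3$, w.o.p. On the exceptional event we use the polynomial bound just noted. Let
$$
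g=\eta\widehat G,\qquad \Omega=\{\widehat G\succ0,\ \tau\|\widehat G\|_F^2<5C_1\}.
$$
Polarization and the chain rule yield, for every $p<\infty$,
$$
\big(\mathsf E\big[\mathbf 1_\Omega\|\partial_\theta^jg\|_F^p\big]\big)^{1/p}\le C_p\,b_j,\qquad 0\le j\le3. \tag{9}
$$

Let $\varphi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,C_1]$ and to $0$ beyond $2C_1$. Put
$$
\chi=\varphi(\tau\|\widehat G\|_F^2)\,\mathbf 1\{\widehat G\succ0\},\qquad f=\mathsf E[\chi\,\mathbf 1\{Y\succeq0\}].
$$
The function $\chi$ is smooth, because it vanishes whenever $\widehat G^{-1}$ is nearly singular. Since $\chi=1$ w.o.p., $f$ has the stated accuracy.

**Step 2: A vector field that preserves the event.** Let $\partial$ be $\partial_\theta$ or $\partial_\vartheta$. We construct on $\Omega$ a smooth $\mathcal V$-valued field $V$ such that
$$
\partial Y-V=KY+YK^\top \tag{10}
$$
for some smooth matrix function $K$. Since $I-\widehat GY=-\widehat G\zeta'$, the matrix
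$$
V_0=(I-Y\widehat G)(\partial Y)(I-\widehat GY)=
\begin{cases}-\zeta'(\partial_\theta\widehat G)\zeta',&\partial=\partial_\theta,\\[1mm] \zeta'\widehat Gy\widehat G\zeta',&\partial=\partial_\vartheta,\end{cases}
$$
satisfies (10). In case (S), take $V=V_0$.

In case (R), the block-diagonal part $V_1=V_0-\Pi V_0$ must be removed. Write $Y=r-X$ and $\widehat G^{-1}=\hat r-X$, with $X\in\mathcal V$, $r\in\mathcal D$ and $\hat r=r-\zeta'$. Let $r^\dagger$ be $r$ with its two values interchanged. Then
$$
(r^\dagger+X)Y=r_1r_2I-X^2,\qquad \Pi\widehat G=X(\hat r_1\hat r_2I-X^2)^{-1}.
$$
With $\gamma=(\hat r_1\hat r_2-r_1r_2)\,r^{-1}$, the block off-diagonal matrix $O=\gamma\,\Pi\widehat G$ therefore satisfies
$$
O=(I-r^{-1}Y)\big\{I-(\hat r_1\hat r_2I-X^2)^{-1}(r^\dagger+X)Y\big\}=I-K'Y
$$
for a smooth $K'$. Hence $V=\Pi V_0+\frac12(V_1O+O^\top V_1)$ lies in $\mathcal V$ and satisfies (10).

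We also need bounds on $\gamma$. By Lemma 1, $r=(\bar r+x)D+t\Phi(G(\theta)-G)+\vartheta y$ with $\bar r\ge\sqrt N\ge\kappa^6$. So $\frac12\bar rD\preceq r\preceq2\bar rD$. For $j\geq1$,
$$
\|\partial_\theta^jr\|\le t\sqrt N\,a_ku_j\le\ell^Cu_j\min(r_1,r_2).
$$
Now $\gamma_1=-\zeta_1'r_2/r_1-\zeta_2'+\zeta_1'\zeta_2'/r_1$, and $\gamma_2$ is given by the symmetric formula. Consequently
$$
\|\partial_\theta^j\partial_\vartheta^i\gamma\|\le\ell^C\eta\,b_jv^i. \tag{11}
$$

By (10), $Y$ evolves by congruences along the flow of $\partial+V\cdot\nabla$, where $\nabla$ is the gradient in $W$. The indicator $\mathbf 1\{Y\succeq0\}$ is therefore constant along this flow. Let $\delta(F)=\langle W,F\rangle_F/(2t)-\mathrm{div}\,F$ be the Gaussian divergence. If $w$ is smooth, is supported in the support of $\chi$, and has derivatives of polynomial growth, then integration by parts gives
$$
\partial\,\mathsf E[w\,\mathbf 1\{Y\succeq0\}]=\mathsf E\big[\{\partial w-\delta(wV)\}\mathbf 1\{Y\succeq0\}\big]. \tag{12}
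$$
This holds in every direction of $(\xi,y)$ and can be iterated, so $f$ is smooth. We make $V$ globally smooth by multiplying it by $\varphi(\tau\|\widehat G\|_F^2/2)\mathbf 1\{\widehat G\succ0\}$, which equals $1$ on the support of $\chi$.

**Step 3: Estimates.** Say that a tensor-valued function $F(\theta,\vartheta,W)$ has *weight* $(j,i)$ if
$$
\rho^q\Big(\mathsf E\big\|\nabla^q\partial_\theta^{j'}\partial_\vartheta^{i'}F\big\|_{\mathrm{HS}}^p\Big)^{1/p}\le C_{p,q}\,\ell^C\,b_{j+j'}\,v^{i+i'}
$$
for all $p,q$ and all $i',j'$ with $i+i'+j+j'\le3$. Here $\|\cdot\|_{\mathrm{HS}}$ is the Hilbert–Schmidt norm.

The field $V/\eta$ is the cutoff times a sum of boundedly many products. The factors are $g$, $\partial_\theta g$, $J$, $\zeta'/\eta$, $y/\eta$ and $\gamma/\eta$, and each product contains $g$ or $\partial_\theta g$. Differentiation in $W$ obeys $\eta\nabla g[E]=gEg$.

It follows that $\eta^q\nabla^q$ of such a product, or of its derivatives in $\theta$ and $\vartheta$, is a sum of maps
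$$
(E_1,\dots,E_q)\mapsto K_0E_{\pi(1)}K_1\cdots E_{\pi(q)}K_q,
$$
where $\pi$ is a permutation and every $K_s$ contains a factor $\partial_\theta^jg$. Such a map has Hilbert–Schmidt norm at most $\prod_s\|K_s\|_F$, with no dimensional factor. The same reasoning applies to $\mathrm{tr}(g^2)$, and hence to both cutoffs.

By (9), (11) and the inequality $b_jb_{j'}\le b_{j+j'}$, the function $\chi$ has weight $(0,0)$. Likewise, $V/\eta$ has weight $(1,0)$ when $\partial=\partial_\theta$ and weight $(0,1)$ when $\partial=\partial_\vartheta$.

Weights add under products, by the Leibniz rule and Hölder's inequality. The operator $\rho\delta$ preserves weights. Indeed, $\nabla^q\delta(F)$ equals $\delta(\nabla^qF)$ plus $q$ terms of the form $(2t)^{-1}\nabla^{q-1}F$, so this follows from Meyer's inequality (F2) and $\rho\le\sqrt t$.

Hence the map $w\mapsto(\rho/\eta)\{\partial w-\delta(wV)\}$ raises the weight by $(1,0)$ or $(0,1)$. Applying (12) at most three times, starting from $w=\chi$, proves (6). ∎

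### Proof of Theorem 1

Take $\ell=\log n$. Under (H), Steps 1–4 prove that
$$
d_{\mathrm K}\big(T(\mathfrak S_n-M),T(Z-M)\big)\le\ell^CR/\eta. \tag{13}
$$
Step 5 removes (H) and bounds $1/\eta$.

**Step 1: Location and anti-concentration.** Run the chain from $(G_0,0)$ with any admissible increments. Let $\Omega_k\in\mathcal F_k$ be the event that Proposition 2(a), with $\varepsilon=0$ and $U=0$, holds up to time $k$. It holds w.o.p., and on it
$$
B_k:=A(x)-\xi_1-\dots-\xi_k=G_k^{-1}+t_k\Phi(G_k)+\zeta_k+xD .
$$
If $G$ is $\frac12$-regular at a time $k$ with $t_k\le\tau$, then
$$
c\eta\le\frac1{\|G\|}\le\frac{\mathrm{tr}(G^2)}{\mathrm{tr}(G^3)}\le\frac{C\tau^2}{\eta^3}\le C\kappa^2\eta. \tag{14}
$$
Taking $k=n$, we see that w.o.p.
$$
\xi_1+\dots+\xi_n\preceq A(0)\quad\text{and}\quad\xi_1+\dots+\xi_n\not\preceq A(-x_*). \tag{15}
$$
So only $x\in[-x_*,0]$ needs to be considered.

Apply Theorem 2 with $k=0$, $G=G_0$, $\xi=0$ and $y$ a multiple of $D$. Together with (15), it gives, for all $x\in\mathbb R$ and $w>0$,
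$$
\mathsf P\{Z\preceq A(x+w)\}-\mathsf P\{Z\preceq A(x)\}\le\ell^Cw/\eta+e^{-c\ell^2}. \tag{16}
$$

**Step 2: Predicting the smallest eigenvalue.** Let $t_k\ge R^2$. We claim that there is an $\mathcal F_k$-measurable $\lambda_k$ with the following property. On $\Omega_k$, for every admissible continuation of $\xi_1,\dots,\xi_k$, conditionally w.o.p.,
$$
|\lambda_{\min}(B_n)-\lambda_k|\le w_k:=\ell^{C}\rho_k. \tag{17}
$$

If $t_k\ge\tau$, then $\rho_k\ge\eta/2$, and $\lambda_k=0$ works by (14).

If $t_k<\tau$, take $\lambda_k=\lambda_{\min}(G_k^{-1}+\zeta_k+xD)$. Set $E=\zeta_k+xD+2x_*I\succeq0$, $P=(G_k^{-1}+E)^{-1}$ and $P'=(G_n^{-1}+E)^{-1}$. Then
$$
P-P'=(I-PE)(G_k-G_n)(I-EP').
$$
By (14), both $\|P\|$ and $\|P'\|$ lie between $\ell^{-C}/\eta$ and $C/\eta$. Therefore
$$
|\lambda_{\min}(B_n)-\lambda_k|\le\big|\|P\|^{-1}-\|P'\|^{-1}\big|+\|\zeta_n-\zeta_k\|\le\ell^C\tau\|G_n-G_k\|+\|\zeta_n-\zeta_k\| .
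$$
Since $\sqrt{t_k}\le\sqrt\kappa\,\rho_k$, Proposition 2(b) gives (17).

**Step 3: Replacing one summand.** Let $k+1<n$, and let $Z$ be independent of the increments. We show that, on $\Omega_k$,
$$
\Big|\mathsf P\{\xi_{k+1}+\sqrt{t_{k+1}}Z\preceq B_k\mid\mathcal F_k\}-\mathsf P\{\sqrt{t_k}Z\preceq B_k\mid\mathcal F_k\}\Big|\le\frac{\ell^ChR}{t_k\rho_k}. \tag{18}
$$
Theorem 2 applies at time $k+1$, with $B=B_k$, $G=G_k$ and $\zeta=\zeta_k+xD+h\Phi(G_k)$. Write $t,\sigma,a,\rho$ for the values at that time, and put
$$
\Lambda=\ell^C(\eta/\rho)^3,\qquad e=\frac{hR}{\eta\sigma}.
$$
Let $\xi$ be either $\xi_{k+1}$ or a Gaussian increment, and take $y=-t\Phi(\mathcal R_\xi(G)-G)$. Then $Y(\xi,y)=B-\xi-\sqrt tZ$.

Since $\Lambda e\le\ell^ChR/(t_k\rho_k)$, it suffices to show that $f(\xi,y)$ is within $C\Lambda e$, in mean, of a fixed quadratic polynomial in $\xi$. The two choices of $\xi$ give that polynomial the same mean.

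Let $Q=\|G\xi G\|_F$, so that $\mathsf EQ^2\le Ch/\sigma^2$ and $\|G(\theta)\xi G(\theta)\|_F\le CQ$. We have $\partial_\theta^jG(\theta)=j!\,G(\theta)\{\xi G(\theta)\}^j$. Hölder's inequality gives, uniformly in $\theta$,
$$
u_1\le CRa,\qquad u_2\le CRQ,\qquad u_3\le CRQ^2/a .
$$
The $\theta$-derivative of $\Phi(G(\theta)^2\xi G(\theta))$ has norm at most $CRa^2Q$. Its value at $\theta=0$ has second moment at most $Cha^6$, by (1). Hence
$$
\mathsf E\sup_\theta u_1^2\le Ch/\eta^2 .
$$

Next write $y=y_1+y_2+y_3$, where $y_1=-t\Phi(G\xi G)$ and $y_2=-t\Phi(G\xi G\xi G)$. Then
$$
\|y\|\le CR,\qquad \mathsf E\|y_1\|^2\le Ch\eta^2a^2,\qquad \|y_2+y_3\|\le CR\sqrt\sigma\,Q,\qquad \|y_3\|\le CR\sigma Q^2 .
$$
In particular, $v\le CR/\eta$ and $\mathsf Ev^2\le Ch/\sigma$.

Expand $f$ to second order at $(0,0)$. By (6), the remainder is at most
$$
C\Lambda\sup_\theta\,(u_1^3+u_1u_2+u_3+u_2v+v^3).
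$$
Its mean is at most $C\Lambda e$, by the preceding bounds and the Cauchy–Schwarz inequality.

The terms of the Taylor polynomial that contain $y$ are $f_y[y]$, $\frac12f_{yy}[y,y]$ and $f_{\xi y}[\xi,y]$. Replace $y$ by $y_1+y_2$ in the first, and by $y_1$ in the other two. The result is a quadratic polynomial in $\xi$. By (6), the first two replacements cost at most
$$
C\Lambda\,\mathsf E\Big[\frac{\|y_3\|}\eta+\frac{\|y_2+y_3\|(\|y\|+\|y_1\|)}{\eta^2}\Big]\le C\Lambda e .
$$

The third replacement needs cancellation. Fix $y_0\in\mathcal D$ with $\|y_0\|=\eta$. The linear form $\xi\mapsto f_{\xi y}[\xi,y_0]$ is bounded by $\Lambda|G\xi G|_G$. By the Hahn–Banach theorem, it equals
$$
\Lambda\{a^{-1}\mathrm{tr}(K_1G\xi G)+a^{-2}\mathrm{tr}(K_2G^2\xi G)\},\qquad\|K_1\|_F\le1,\quad\|K_2\|\le1 .
$$
By (1), its second moment is at most $C\Lambda^2ha^2$. As $\dim\mathcal D\le2$,
$$
\mathsf E|f_{\xi y}[\xi,y_2+y_3]|\le C\Lambda\sqrt h\,a\cdot\frac{R\sqrt h}{\eta\sqrt\sigma}\le C\Lambda e .
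$$
This proves (18).

**Step 4: Summation.** Let $t_*=\ell^{2C_2}R^2$, where $C_2$ is chosen below, and let $k_*$ be the largest $k$ with $t_k\ge t_*$. Put $S^{(k)}=\xi_1+\dots+\xi_k+\sqrt{t_k}Z$ and
$$
\varepsilon_*=\max_{k\le k_*}\ \sup_x\big|\mathsf P\{S^{(k)}\preceq A(x)\}-\mathsf P\{Z\preceq A(x)\}\big| .
$$
If $|\lambda_{\min}(A(x)-S^{(k)})|\le2w_k$, then $S^{(k)}\preceq A(x+7\kappa w_k)$ and $S^{(k)}\not\preceq A(x-7\kappa w_k)$. So (16) and (17) give, for $k\le k_*$,
$$
\mathsf P(\Omega_k,\ |\lambda_k|\le w_k)\le\ell^C\rho_k/\eta+2\varepsilon_*. \tag{19}
$$

On $\Omega_k\cap\{|\lambda_k|>w_k\}$, the two probabilities in (18) are both within $e^{-c\ell^2}$ of $\mathbf 1\{\lambda_k>0\}$, by (17). On the rest of $\Omega_k$ we use (18). Summing over $k$ gives
$$
\varepsilon_*\le\sum_{k<k_*}\frac{\ell^ChR}{t_k\rho_k}\Big(\frac{\ell^C\rho_k}\eta+2\varepsilon_*\Big)+e^{-c\ell^2}\le\frac{\ell^{C_3}R}\eta+\frac{\ell^{C_3}R}{\min(\eta,\sqrt{t_*})}\,\varepsilon_* ,
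$$
where $C_3$ depends on neither $C_2$ nor $C_0$.

Take $C_2=C_3+1$ and $C_0\ge C_2+10$. The last coefficient is then at most $1/2$, so $\varepsilon_*\le2\ell^{C_3}R/\eta$. Finally, (17) and (19) at $k=k_*$ give
$$
\big|\mathsf P\{S^{(n)}\preceq A(x)\}-\mathsf P\{S^{(k_*)}\preceq A(x)\}\big|\le\ell^C\sqrt{t_*}/\eta+2\varepsilon_* .
$$
This proves (13).

**Step 5: Conclusion.** The Gaussian Poincaré inequality gives $\varsigma_M\le\sqrt2$. The theorem is therefore trivial if $n$ is bounded, and also if $N>n$, because then $L\ge\sqrt n$. Assume that $n$ is large and $N\le n$. Inequality (13) is trivial when $R>\eta\ell^{-C_0}$.

Suppose first that $N<\kappa^{12}$. We take instead $\eta=1$, $A(x)=M+xI$ for all $x\in\mathbb R$, $\lambda_k=\lambda_{\min}(B_k)$, and $\Omega_k$ the whole space. The three inputs of Step 4 are then elementary.

* Inequality (16) follows from (F3), because $\{X\preceq A(x+w)\}$ lies within Frobenius distance $\sqrt Nw$ of $\{X\preceq A(x)\}$ whenever the latter set is nonempty.
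* Inequality (17) follows from (F1).
* Inequality (18) follows from Taylor's formula. The third derivative of $B\mapsto\mathsf P(\sqrt tZ\preceq B)$ in a direction $\xi\in\mathcal V$ is at most $C\|\xi\|_F^3t^{-3/2}$, and $\mathsf E\|\xi\|_F^3\le CN^{5/2}hR$.

So (13) holds with $\eta=1$, and this implies the theorem.

Suppose next that $N\ge\kappa^{12}$. We have (13), and $1/\eta\le m^{1/6}$ by (3). It remains to show that $\varsigma_M\le\ell^C\eta$.

Write $Z$ as a sum of $n^2$ Gaussian increments, keeping the same $\ell$ and hence the same $\eta$. Assumption (H) holds for this sum, because its value of $R$ is at most $C\ell^2/\sqrt n$, while $\eta\ge n^{-1/6}$. By (15) and Lemma 1, $T(Z-M)$ lies w.o.p. in a fixed interval of length at most $x_*$. Its fourth central moment is bounded, by Gaussian concentration. Hence $\varsigma_M^2\le x_*^2+Ce^{-c\ell^2}\le\ell^C\eta^2$. ∎

## Appendix A. Technical lemmas

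The first lemma constructs the starting point of the chain.

**Lemma 1.** *For $M\in\mathcal V$ and $\kappa\ge1$, there are $G_0\succ0$ and $\tau,\eta>0$ satisfying (2) and (3), and $D\in\mathcal D$ with $(3\kappa)^{-1}I\preceq D\preceq I$, such that*
$$
X\preceq A(x)\iff T(X-M)\le\alpha_0+\alpha_1x,\qquad X\in\mathcal V,\ x\in\mathbb R,
$$
*for some $\alpha_0\in\mathbb R$ and $\alpha_1\in(0,1]$. In case (R), $A(x)=M+(\bar r+x)D$ for some $\bar r\ge\sqrt N$.*

**Proof.** Let $G=(M+\omega)^{-1}$, where $\omega\in\mathcal D$ depends on a parameter $w$. In case (S), take $\omega=wI$ with $w>-\lambda_{\min}(M)$. In case (R), take $\omega=\mathrm{diag}(w\lambda I_\nu,w\lambda^{-1}I_d)$ with $w>\|M\|$. Varying $\lambda>0$ multiplies the two diagonal blocks of $G$ by reciprocal factors and leaves the other blocks unchanged. We choose the unique $\lambda=\lambda(w)$ that gives the diagonal blocks equal Frobenius norms.

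In both cases $\Phi(G^2)=s^{-1}I$, where $s=s(w)$ is continuous and tends to $0$ and $\infty$ at the two ends of its domain. Put $\eta=s\|G\|_3$, so that $\eta^2\le s^2\|G\|_F^2\le2s$. There are $m$ diagonal entries of $G^2$ that sum to $1/s$. Jensen's inequality applied to them gives $\mathrm{tr}(G^3)\ge m^{-1/2}s^{-3/2}$, that is, $\eta^2\ge sm^{-1/3}$.

The function $s(s-1)-\kappa\eta^2$ is negative for $s\le1$ and positive for $s>2\kappa+1$. At one of its zeros, set $G_0=G$ and $\tau=s-1$. Then (2) and (3) hold. In case (S), take $D=I$.

In case (R), $JM=-MJ$, so $JG^{-1}+G^{-1}J=2J\omega$. Multiplying by $G^2$ and taking traces gives $\mathrm{tr}(JG)=(\omega_1-\omega_2)/s$. Equivalently, $\omega+s\Phi(G)=\bar rI$ for a scalar $\bar r$. Since $G_{11}\succeq\omega_1^{-1}I$ and $G_{22}\succeq\omega_2^{-1}I$,
$$
2\bar r\ge\omega_1+\nu/\omega_1+\omega_2+d/\omega_2\ge2\sqrt N .
$$
Take $D=\{\omega+\Phi(G)\}/\bar r$, which lies between $s^{-1}I$ and $I$. Then $A(x)=M+(\bar r+x)D$. By a Schur complement, $X\preceq A(x)$ if and only if $\|X-M\|\le(\bar r+x)\sqrt{D_1D_2}$. ∎

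The second lemma estimates one step of the chain.

**Lemma 2.** *Assume (H), and write $a=a_j$ and $\sigma=\sigma_j$. Let $H$ be complex symmetric, with $\|H\|_3\le Ca$ and $\|H\|_F^2\le C/\sigma$. For an admissible increment $\xi$, put*
$$
\Delta=\mathcal R_{\xi-h\Phi(H)}(H)-H,\qquad\Delta'=\Delta-H\xi H,\qquad Q=\|H\xi H\|_F+\sqrt h/\sigma .
$$
*Then $\mathsf EQ^2\le Ch/\sigma^2$, $\|\mathsf E\Delta\|_1\le Cac_j$, and*
$$
\|\Delta\|_{3/2}\le CRa^2,\quad\|\Delta\|_1\le\frac{CR}\sigma,\quad\|\Delta\|_F\le CQ,\quad\|\Delta'\|_F\le CRaQ,\quad\|\Delta'\|_1\le\frac{CRQ}{\sqrt\sigma}.
$$
*For two such matrices, $\|\mathsf E[\Delta_1\Delta_2]-hH_1\Phi(H_1H_2)H_2\|_1\le Ca^2c_j$.*

**Proof.** The bound on $\mathsf EQ^2$ follows from (1). Put $\psi=h\Phi(H)$, $E=\xi-\psi$ and $H^+=H+\Delta$. By (4),
$$
\|\psi\|\le h\sqrt N\|H\|_F\le CR\sqrt{h/\sigma}.
$$
Hence $\|E\|\le CR$ and $\|H\|\|E\|\le1/2$. Moreover,
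$$
\|H\psi H\|_F\le CRaQ,\qquad\|H\psi H\|_1\le CRQ/\sqrt\sigma,\qquad\|HEH\|_F\le CQ .
$$
The five pathwise bounds now follow from Hölder's inequality and the identities
$$
H^+=H(I+EH^+),\qquad\Delta=HEH^+,\qquad\Delta'=-H\psi H+HEHEH^+ .
$$

Next, $\Delta=HEH+HEHEH+HEHEHEH^+$. By (1), the terms $\pm H\psi H$ cancel in the mean, which leaves
$$
\mathsf E\Delta=hH(\Pi H)H+H\psi H\psi H+\mathsf E[HEH\,E\,HEH^+].
$$
Its trace norm is at most $Cha^3+CR\,\mathsf EQ^2\le Cac_j$.

Finally, $\Delta_1\Delta_2$ differs from $H_1\xi H_1H_2\xi H_2$ by at most $CRaQ_1Q_2$ in trace norm. By (1), the mean of the latter matrix is $hH_1\Phi(H_1H_2)H_2$, up to a term of trace norm at most $Cha^4$. ∎

The proofs use four published results.

**(F1) Freedman's inequality** [19]. Let $(Y_j)$ be a martingale of symmetric $N\times N$ matrices with $Y_0=0$. Suppose that its increments have norm at most $b$, and that the conditional second moments of their norms sum to at most $v$. Then $\mathsf P(\max_j\|Y_j\|\ge u)\le2N\exp\{-u^2/(2v+2bu/3)\}$.

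**(F2) Meyer's inequality** [16, Section 1.5]. Let $W$ be a centered Gaussian vector with covariance $2tI$, and let $F$ be a smooth vector field, possibly with additional Hilbert-space indices. For $1<p<\infty$, $\|\delta(F)\|_{L^p}\le C_p(t^{-1/2}\|F\|_{L^p}+\|\nabla F\|_{L^p})$. The pointwise norms are Hilbert–Schmidt norms, and $C_p$ does not depend on the dimensions.

**(F3) Ball's inequality** [3]. If $K\subseteq\mathbb R^p$ is convex and $K^\epsilon$ is its $\epsilon$-neighborhood, then $K^\epsilon\setminus K$ has standard Gaussian measure at most $4p^{1/4}\epsilon$.

**(F4) Variance at the edge** [15]. In case (S), $\mathsf{Var}\,\lambda_{\max}(Z)\le Cd^{-1/3}$. In case (R), $\mathsf{Var}(\|Z\|^2)\le CNm^{-1/3}$. Hence $\mathsf{Var}\,T(Z)\le Cm^{-1/3}$ in both cases, which matches the Tracy–Widom scale [18].
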